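# Variance-Index Estimation for Heteroscedastic Data With an Arbitrary Mean and an Unknown Error Distribution

Claude

*Autonomous unpublished manuscript*

**Keywords:** heteroscedasticity | high dimensionality | incidental parameters | nonlinearity | zeros of entire functions

## ABSTRACT

A nonlinear mean can leave residuals that look heteroscedastic, and the usual remedy is to estimate the mean first. We show that this step is often unnecessary. Let each of $n$ observations have its own unknown mean, restricted only by a bound or a tail condition. Let the error law be unknown, and let the standard deviation be an $s$-sparse linear index of $p$ covariates. For means of any fixed size, the index can be estimated consistently if and only if the errors violate the tail condition imposed on the means. For light-tailed errors, the known-mean rate $\sqrt{s\log(ep/s)/n}$ is attainable if and only if no admissible distribution of means reproduces the complex zeros of the error moment generating function. For broad classes of heavier-tailed errors, that rate holds up to an arbitrarily small loss in the exponent. One estimator attains all these upper bounds, with a confidence set that is valid for every error law. Normal errors permit at best a logarithmic rate.

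## 1 | Introduction

Guarantees for variance modeling generally rest on one of two assumptions about the mean. Under the first, the mean is linear, and sparse when the dimension is high [1–3]. Under the second, it is smooth enough to be removed by local averaging or differencing [4–7]. The second approach is costly in several dimensions. For a Lipschitz mean in $p>4$ dimensions and a random design, even a constant variance has minimax rate $n^{-4/(p+4)}$ [7].

Liu and Lu [1] describe the practical difficulty. In their respiratory data, body mass index appears to affect the spread of a quality-of-life score. They point out that an omitted nonlinear effect can produce such a pattern. Their method fits a sparse linear variance index and then adds local intercepts. They do not refit the index afterward, partly because the two explanations could then be confused. This raises the question studied here: when can a nonlinear mean actually imitate a variance index?

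We keep their variance model and allow one intercept per observation:

$$Y_i=m_i+(x_i^\top\gamma)\,\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$

The vectors $x_i\in\mathbb R^p$ are fixed and have first coordinate 1. The errors are i.i.d. from an unknown law $F$ with mean zero and finite positive variance. The means $m_i$ may be values of any function of the covariates, or of omitted variables. No smoothness is assumed, so the means cannot be estimated consistently. Equation (1) is an incidental-parameter problem [8] without replication.

We make three contributions. First, Section 2 constructs an estimator of $\gamma$ and gives conditions under which it has the known-mean rate, or nearly that rate. Second, Section 3 proves converses, which yield exact criteria for consistency and, for light-tailed errors, for the known-mean rate. Third, Section 4 evaluates the criteria for familiar error laws. Section 5 concludes. The Supporting Information contains the proofs.

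## 2 | The Mean-Free Variance Index Estimator

### 2.1 | Loss Function

The scale of $F$ is free, so we normalize the index to have average one. For a constant $B>1$, let

$$\Gamma=\Big\{\gamma:\ \|\gamma\|_0\le s,\ \ \tfrac1n\textstyle\sum_i x_i^\top\gamma=1,\ \ B^{-1}\le x_i^\top\gamma\le B\text{ for all }i\Big\}.$$

The loss and the benchmark rate are

$$d(\gamma,\gamma')=\Big[\tfrac1n\textstyle\sum_i\{x_i^\top(\gamma-\gamma')\}^2\Big]^{1/2},\qquad r_n=\sqrt{s\log(ep/s)/n}.$$

Fix $a\in(1,\infty]$. If $a<\infty$, put $\Psi(y)=\exp(|y|^a)$ and $a'=a/(a-1)$. If $a=\infty$, put $a'=1$ and let $\Psi$ equal 1 on $[-1,1]$ and $\infty$ elsewhere. The mean class is

$$\mathcal M(M)=\Big\{m\in\mathbb R^n:\ \tfrac1n\textstyle\sum_i\Psi(m_i/M)\le2\Big\}.$$

Thus $a=\infty$ allows all means bounded by $M$, and $a=2$ allows sub-Gaussian means. We call a law $\pi$ *mean-like* if $\int\Psi(y/c)\,d\pi(y)<\infty$ for some $c>0$.

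Let $\mathcal G$ consist of the groups $\{i:x_i^\top v>0\}$ with $\|v\|_0\le2s$. For a candidate $\gamma'$, artificial intercepts $w\in\mathbb R^n$, and $z\in\mathbb C$, set

$$N_G(z)=\frac1n\sum_{i\in G}e^{zY_i/x_i^\top\gamma'},\qquad D_G(z)=\frac1n\sum_{i\in G}e^{zw_i},\qquad \hat S(z)=\frac1n\sum_{i=1}^n e^{4B|Y_i\operatorname{Re}z|}.$$

At the true index and standardized means, $N_G$ is approximately $D_G$ times a factor that is common to all groups. A cross product eliminates that factor. Let $\Lambda$ be the sum of area measure on $\mathbb C$ and length measure on the imaginary axis, both weighted by $\exp(-e^{|z|})$. Define

$$Q_n(\gamma')=\min_{w\in\mathcal M(BM)}\ \max_{G\in\mathcal G}\int\frac{|N_GD_{G^c}-N_{G^c}D_G|}{\hat S}\,d\Lambda,\qquad \hat\gamma\in\arg\min_{\gamma'\in\Gamma}Q_n(\gamma'). \tag{2}$$

The minima exist by continuity and compactness of the sets of vectors $w$ and $(x_i^\top\gamma')_{i\le n}$. The estimator uses $s,a,B,M$ and no information about $F$.

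### 2.2 | Theoretical Guarantees

**Assumption 1 (Regularity).** For constants $a,B,M,K$ not depending on $n$:

- i. $\gamma\in\Gamma$ and $m\in\mathcal M(M)$.
- ii. $\{\frac1n\sum_i(x_i^\top v)^2\}^{1/2}\le \frac Kn\sum_i|x_i^\top v|$ whenever $\|v\|_0\le2s$.

Condition (ii) prevents a sparse contrast from being carried by a few observations. Both $p$ and $s$ may grow with $n$, and $p$ may far exceed $n$. Our first result holds for every error law.

**Proposition 1 (Finite-sample coverage).** *There is a constant $C_*=C_*(a,B,M)$ such that, under Assumption 1(i), $\mathbb E Q_n(\gamma)\le C_*r_n$ for all $n\ge2$ and all $F$. Hence*

$$\mathcal C_n=\{\gamma'\in\Gamma:Q_n(\gamma')\le C_*r_n/\alpha\}$$

*contains $\gamma$ with probability at least $1-\alpha$.*

The size of $\mathcal C_n$ depends on $F$. Write $L_\pi(z)=\int e^{zy}d\pi(y)$ and $L=L_F$. These transforms are always defined on the imaginary axis. We use three conditions.

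- **(Z)** $L$ is entire, and no mean-like law $\pi$ has $L_\pi(z)=0$ at every zero $z$ of $L$.
- **(H1)** For some $C$, $\mathbb P(|\varepsilon|>y)\ge e^{-C\sqrt y}$ for all large $y$.
- **(H2)** $\mathbb Ee^{t|\varepsilon|}=\infty$ for some $t>0$. On some segment $\{\mathrm it:0<t<t_1\}$, $L$ is analytic and can be continued along every path that avoids a fixed closed discrete subset of $\mathbb C$.

Condition (Z) fails when $L$ has no zeros, as for the normal law.

**Theorem 1 (Rates with an arbitrary mean).** *Suppose Assumption 1 holds and $r_n\to0$. Fix $F$ and $\alpha\in(0,1)$, and let $\Delta_n=\sup\{d(\gamma',\gamma):\gamma'\in\mathcal C_n\cup\{\hat\gamma\}\}$. The following hold uniformly over the design, $\gamma$, and $m$.*

- *(a) If $F$ is not mean-like, then $\Delta_n=o_P(1)$.*
- *(b) Under (Z), $\Delta_n=O_P(r_n)$.*
- *(c) Under (H1) or (H2), $\Delta_n=O_P(r_n^{1-\eta})$ for every $\eta>0$.*

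The idea behind (b) is easiest to see with two groups. The transform of the responses in a group with scale $\sigma$ is $L(\sigma z)$ times a transform of the means. The means can add zeros to this product, but they cannot move the zeros of $L(\sigma z)$. If $L$ has more zeros than the means could have supplied, aligning the zeros of the two groups reveals their scale ratio, even though $L$ is unknown.

**Remark 1.** The rate $r_n$ cannot be improved in general, even with $m=0$ and $F$ known. Take errors with density proportional to $e^{-|y|^b}$, and bounded centered covariates whose sparse eigenvalues are bounded above and below. If $2\le s\le p/2$ and $s^2\log(ep/s)\le n$, the usual Fano packing, with slopes of size $c\sqrt{\log(ep/s)/n}$, lies in $\Gamma$. Its Kullback–Leibler divergences are $O(nd^2)$, which gives a lower bound of order $r_n$.

#### 2.2.1 | Novelty of the Results

The guarantees in [1–7] use linearity or smoothness of the mean. In treatment-effect estimation, non-Gaussian noise is known to give higher-order robustness to nuisance errors [9, 10], but the root-$n$ guarantees there require nuisance fits that converge. With an unstructured signal, the noise level has been studied for noise of known shape [11, 12]. For bounded means and normal noise, its minimax error is of order $\log\log n/\log n$ [13]. To our knowledge, Theorem 1 is the first to give a parametric rate for a variance index when the means are unstructured and the error law is unknown.

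Several ingredients have precedents. The cross product in (2) is a form of the cross relation in blind channel identification [14]. For known $F$, a zero of $L$ gives a moment condition free of the means, as in functional differencing [15]. The closest work in spirit is that of Gassiat and coauthors [16, 17]. They use transform contrasts and growth conditions on a signal to handle unknown noise, sometimes at nearly parametric rates. Their model requires several coordinates per observation, with independent noises, whereas (1) has a single response.

## 3 | Imitation of Heteroscedasticity by the Mean

We now let $F$ be known. Call two sequences $\gamma,\gamma'\in\Gamma$ *indistinguishable* if, for every sequence of tests between them, the sum of the two error probabilities has lower limit at least one. Each error probability is maximized over $m\in\mathcal M(M)$.

**Theorem 2 (Lower bounds).** *The following hold for every sequence of designs, with $M_0$ depending only on $F,a,B$.*

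- *(a) If $F$ is mean-like and $M\ge M_0$, then any two sequences in $\Gamma$ are indistinguishable.*
- *(b) Suppose $\mathbb Ee^{|\varepsilon|^{b}}<\infty$ for some $b>1$, (Z) fails, and $M\ge M_0$. Then $\gamma$ and $\gamma'$ are indistinguishable whenever $d(\gamma,\gamma')=O(n^{-1/2})$ and $\max_i|x_i^\top(\gamma-\gamma')|\to0$.*
- *(c) If $F$ is normal and $M>0$, there is $c>0$ such that $\gamma$ and $\gamma'$ are indistinguishable whenever $\max_i|x_i^\top(\gamma-\gamma')|\le c\log\log n/\log n$.*

Part (c) adapts a known moment-matching construction [4, 13]. In part (b), the constant in $O(n^{-1/2})$ is arbitrary. It therefore rules out root-$n$ estimation already for $s=2$, fixed $p$, and a bounded covariate whose sample variance stays away from zero. Combining the two theorems gives our main conclusion.

**Corollary 1 (Exact criteria).** *Consider guarantees that hold uniformly under Assumption 1, for every fixed $B$, $M$, and $K$.*

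- *(a) Consistent estimation for all $r_n\to0$ is possible if and only if $F$ is not mean-like.*
- *(b) If $\mathbb Ee^{|\varepsilon|^{b}}<\infty$ for some $b>1$, then the rate $r_n$ is attainable if and only if (Z) holds.*

*Neither criterion changes if $F$ is known.*

## 4 | Applications to Standard Error Distributions

Define the tail exponent

$$b(F)=\liminf_{y\to\infty}\frac{\log\log\{1/\mathbb P(|\varepsilon|>y)\}}{\log y}.$$

The next result shows that (Z) is typical once the errors have heavier tails than the means.

**Proposition 2 (Verifying the zero condition).** *Suppose $1<b(F)<a$.*

- *(a) If $b(F)\ne2$ and the zeros of $L$ have bounded multiplicity, then (Z) holds.*
- *(b) For any bounded mean-zero law $F_0$, the mixture $(1-\kappa)F+\kappa F_0$ satisfies (Z) for all but at most one $\kappa\in[0,1)$.*

When $a>2$ and $F$ is normal, the exception in (b) is $\kappa=0$. Any fixed amount of bounded contamination therefore changes the rate from logarithmic to parametric.

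Multiplicities are bounded whenever $L$ solves a linear differential equation with polynomial coefficients, by uniqueness of solutions at ordinary points. This covers exponential-power and Weibull laws with rational shape, whose moments obey a recurrence with polynomial coefficients. For a mixture of two centered normal laws with different variances, the squares of the zeros form an arithmetic progression. The counting argument in Appendix E then gives (Z) for $a>2$.

**TABLE 1** | Estimation of $\gamma$ when the means are arbitrary numbers in $[-M,M]$. All laws are centered and have finite variance.

| Error law | Conclusion |
|---|---|
| Any bounded law | No consistent estimator for large $M$ |
| Normal | Consistent, but no faster than $\log\log n/\log n$ |
| Two-component normal scale mixture | $O_P(r_n)$ |
| Exponential-power or Weibull, rational shape $b>1$, $b\neq2$ | $O_P(r_n)$ |
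| Laplace, logistic, gamma, Gumbel | $O_P(r_n^{1-\eta})$, by (H2) |
| Student, Pareto, lognormal | $O_P(r_n^{1-\eta})$, by (H1) |

The tail exponent alone does not decide the rate. The law with $L(z)=\prod_{j\ge1}\cosh(z/j)^{\lceil\sqrt j\rceil}$ has $b(F)=3$. Its zeros are nonzero multiples of $\mathrm i\pi/2$, where the transform of the uniform law on $[-2,2]$ also vanishes. Thus (Z) fails, and root-$n$ estimation is impossible for large $M$.

## 5 | Conclusions

Whether a nonlinear mean can imitate heteroscedasticity depends on the error distribution. For many common laws, a sparse variance index can be recovered at or near its known-mean rate although the mean cannot be recovered at all. The normal law is among the unfavorable cases.

The results have limits. They rely on errors that share one law up to scale. The estimator searches over sparse supports, and we give no polynomial-time algorithm. The constants in Theorem 1 come from compactness arguments and may be very large, particularly near the normal law. We do not determine when the loss $\eta$ can be removed. For some laws, such as the Poisson, we prove only coverage and consistency.

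## Supporting Information

Constants $c,C>0$ may change from line to line. We repeatedly use Young's inequality in the form

$$e^{r|y|}\le\Psi(y/c)\exp\{(cr)^{a'}\},\qquad r\ge0. \tag{3}$$

In particular, every $w\in\mathcal M(BM)$ satisfies

$$\frac1n\sum_ie^{4|z||w_i|}\le\Xi(z):=2\exp\{(4BM|z|)^{a'}\}.$$

Let $\mathcal G^*$ consist of intersections of two sets, each a member of $\mathcal G$ or the complement of one. Its VC dimension is $O\{s\log(ep/s)\}$. Dudley's entropy integral and the covering bound for VC classes [18, Corollary 2.2.8 and Theorem 2.6.4] give, for independent random signs $e_i$ and fixed $c_i\in\mathbb C$,

$$\mathbb E\max_{G\in\mathcal G^*}\Big|\frac1n\sum_{i\in G}e_ic_i\Big|\le Cr_n\Big(\frac1n\sum_i|c_i|^2\Big)^{1/2}, \tag{4}$$

with a universal constant $C$.

### Appendix A | Proof of Proposition 1

Take $\gamma'=\gamma$ and $w_i=m_i/x_i^\top\gamma$, so that $w\in\mathcal M(BM)$. Fix $z$. Put $\xi_i=e^{z\varepsilon_i}$, let $\bar\xi$ be their average, and let $S^2=\frac1n\sum_i|\xi_i|^2$. Then $N_G=\bar\xi D_G+T_G$, where

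$$T_G=\frac1{n^2}\sum_{i\ne j}1_G(i)\,e^{zw_i}(\xi_i-\xi_j).$$

The cross product in (2) equals $T_GD_{G^c}-T_{G^c}D_G$.

Let $n'=\lfloor n/2\rfloor$. The quantity $T_G$ is the average, over all lists of $n'$ disjoint ordered pairs $(i_l,j_l)$, of

$$\frac{n-1}{nn'}\sum_{l=1}^{n'}1_G(i_l)\,e^{zw_{i_l}}(\xi_{i_l}-\xi_{j_l}).$$

Exchanging the two errors in a pair reverses the sign of its summand, and preserves both $S$ and the joint law. We may therefore insert random signs and apply (4) conditionally. Exchangeability gives $\mathbb E(|\xi_i|^2/S^2)=1$, so Jensen's inequality yields

$$\mathbb E\Big(\max_{G\in\mathcal G^*}|T_G|/S\Big)\le Cr_n\Xi(z).$$

Since $|\varepsilon_i|\le B|Y_i|+|w_i|$, the Cauchy–Schwarz inequality gives $S\le(\hat S\,\Xi)^{1/4}\le\hat S\,\Xi$. Also $|D_G|\le\Xi$. Thus $\mathbb EQ_n(\gamma)\le Cr_n\int\Xi^3d\Lambda$, and the integral is finite. Markov's inequality gives the coverage statement. ∎

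### Appendix B | A Stability Lemma

Fix $C_1>1$. A *configuration* consists of random variables $\rho_1,\rho_2,V_1,V_2$ such that

$$C_1^{-1}\le\rho_2\le1\le\rho_1\le C_1,\qquad\delta:=\mathbb E(\rho_1-1)>0,$$

$$\mathbb E(\rho_j-1)^2\le C_1\delta^2,\qquad\mathbb E\Psi(V_j/C_1)\le C_1\qquad(j=1,2).$$

Define

$$H(z)=\mathbb E\{e^{zV_1}L(\rho_1z)\}-\mathbb E\{e^{zV_2}L(\rho_2z)\},\qquad \|H\|_0=\int_{\mathbb R}|H(\mathrm it)|e^{-e^{|t|}}dt.$$

When $L$ is entire and $R>0$, let $\|H\|_R$ be the area integral of $|H|$ over $|z|\le R$.

**Lemma 1.** *The following hold uniformly over configurations.*

- *(a) If $F$ is not mean-like, then $\|H\|_0\to0$ implies $\delta\to0$.*
- *(b) Under (Z), there are $R$ and $C$ with $\delta\le C\|H\|_R$.*
- *(c) Under (H1) or (H2), for each $\eta\in(0,1/2)$ there is $C$ with $\delta^{1+\eta}\le C\|H\|_0$.*

**Proof of (a).** Suppose not. By tightness, a subsequence converges in law to a limit with $\mathbb E\rho_1>1$ and $H=0$ on the imaginary axis. The limiting $V_j$ are mean-like because $\Psi$ is lower semicontinuous.

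Hence $\rho_1\varepsilon+V_1$ and $\rho_2\varepsilon'+V_2$ have the same law. Here $\varepsilon\sim F$ is independent of $(\rho_1,V_1)$, and $\varepsilon'\sim F$ is independent of $(\rho_2,V_2)$. Couple the two sums so that they are equal. Then

$$\rho_1|\varepsilon|\le|\varepsilon'|+V,\qquad V=|V_1|+|V_2|,$$

and $V$ is mean-like.

Choose $u>0$ with $p_u:=\mathbb P(\rho_1\ge1+u)>0$. For $y>0$ and $\kappa\in(0,1)$, write $T=\mathbb P\{|\varepsilon|>(1-\kappa)y\}$. Since $\rho_1\ge1$ and $\varepsilon'$ has the law of $\varepsilon$,

$$\begin{aligned}p_u\{u(1-\kappa)-\kappa\}\,yT&\le\mathbb E\{(\rho_1|\varepsilon|-y)_+-(|\varepsilon|-y)_+\}\\&\le\mathbb E\{(|\varepsilon'|+V-y)_+-(|\varepsilon'|-y)_+\}\\&\le\mathbb E(V;V>\kappa y)+\kappa yT.\end{aligned}$$

For a small fixed $\kappa$, this gives $T\le Cy^{-1}\mathbb E(V;V>\kappa y)$ for all $y>0$. So $F$ is mean-like, a contradiction.

**Linearization.** Define the entire functions

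$$A(z)=\frac{\mathbb E\{(\rho_1-1)e^{zV_1}+(1-\rho_2)e^{zV_2}\}}{\delta},\qquad U(z)=\frac{\mathbb Ee^{zV_1}-\mathbb Ee^{zV_2}}{\delta z}.$$

Hölder's inequality and boundedness of $\rho_j$ give

$$\mathbb E\{(\rho_j-1)^2e^{r|V_j|}\}\le C_r(\mathbb E|\rho_j-1|^{8/3})^{3/4}\le C_r\delta^{3/2}.$$

Taylor's formula in $\rho_j$ therefore gives

$$H(z)/\delta=z\Phi(z)+O(\delta^{1/2}),\qquad\Phi:=LU+AL'. \tag{5}$$

This holds locally uniformly on the imaginary axis, where $L$ is twice continuously differentiable. It holds locally uniformly on $\mathbb C$ if $L$ is entire.

The function $A$ is the transform of a positive measure $\pi$ of mass at least one. By Cauchy–Schwarz, $\int\Psi(y/C_1)^{1/2}d\pi\le2C_1$. Every sequence of configurations thus has a subsequence along which

$$A\to A_\infty\quad\text{locally uniformly on }\mathbb C, \tag{6}$$

where $A_\infty$ is a positive multiple of the transform of a mean-like law. No such bound is available for $U$.

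**Proof of (b).** Under (Z), $F$ is not mean-like, since otherwise one could take $\pi=F$. If the claim fails, there are configurations indexed by $k$ with $\|H\|_k\le\delta/k$. The mean-value inequality gives $H/\delta\to0$ locally uniformly. By dominated convergence $\|H\|_0\to0$, so $\delta\to0$ by (a).

Pass to a subsequence satisfying (6). Let $z_0$ be a zero of $L$ of multiplicity $j$, and note that $z_0\ne0$. By (5), $\Phi/L\to0$ uniformly on a small circle around $z_0$. Since $U$ is entire,

$$0=\lim\oint\frac{\Phi}{L}\,dz=\lim\oint A\frac{L'}{L}\,dz=2\pi\mathrm i\,jA_\infty(z_0).$$

Thus $A_\infty$ vanishes at every zero of $L$, contradicting (Z).

**Proof of (c).** Under either hypothesis, some exponential moment of $F$ is infinite, so $F$ is not mean-like. If the claim fails, there is a sequence with $\|H\|_0/\delta^{1+\eta}\to0$. By (a), $\delta\to0$, and we may assume (6). All bounds below are for sufficiently late terms of this sequence.

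Choose $t_0\in(0,1)$ so that $|L|\ge1/2$ on $I=\{\mathrm it:|t|\le t_0\}$ and $|A|\ge1/2$ on $|z|\le2t_0$ along the sequence. Equation (5) gives

$$\int_I|z\Phi|\,|dz|\le C\delta^\eta,\qquad\int_I|zU|\,|dz|\le C. \tag{7}$$

*Step 1: Growth of $U$.* Put $\ell=\log(1/\delta)$. Fix $\tau\in(0,1)$ and $r\ge1$, and let $P$ be the Taylor polynomial of $U$ of degree $q=\lceil\tau\ell\rceil$. On the circle of radius $R=re^{3/\tau}$ we have $|U|\le C_R/\delta$. Cauchy's estimates give

$$|U-P|\le2C_R\delta^{-1}(r/R)^q\le\delta\qquad(|z|\le r). \tag{8}$$

Hence $\int_I|zP|\,|dz|\le C$. Expanding $zP$ in Legendre polynomials on $I$ gives $|P|\le C(r)^q$ on $|z|\le r$, with $C(r)$ independent of $\tau$. As $\tau$ is arbitrary, $|U|\le\delta^{-o(1)}$ on compact sets. The same bound holds for $U'$ by Cauchy's estimates.

It follows that $\Phi$ is Lipschitz on $I$ with constant $\delta^{-o(1)}$. If $|\Phi|$ exceeded $\delta^{\eta/4}$ at a point of $I$, it would exceed half that value on a segment of length $\delta^{\eta/4+o(1)}$. The first integral in (7) would then be at least $\delta^{3\eta/4+o(1)}$, which is impossible. Therefore

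$$\sup_I|\Phi|\le\delta^{\eta/4}. \tag{9}$$

*Step 2: Contradiction under (H1).* We use two inequalities of Bernstein [19], for the ellipse with parameter $\varrho>1$ whose foci are the endpoints of $I$.

- A polynomial of degree $q$ bounded by 1 on $I$ is bounded by $\varrho^q$ in the ellipse.
- A function analytic and bounded by 1 in the ellipse is within $2\varrho^{-N}/(\varrho-1)$ of a polynomial of degree $N$ on $I$.

By (8) and (9), $|P|\le C$ and $L'/L=-P/A+O(\delta^{\eta/4})$ on $I$. Thus

$$\tilde L(z)=\exp\Big(-\int_0^zP/A\Big)$$

is within $C\delta^{\eta/4}$ of $L$ on $I$. With $\varrho=1+1/q$, the first inequality shows that $\tilde L$ is analytic and bounded by a constant in the ellipse. Apply the second with $N=\lceil q\ell\rceil$. Its error is $O(q2^{-\ell})$, so $L$ is within $C\delta^{\eta/4}$ of a polynomial of degree $N$ on $I$.

A finite difference of order $2N$ annihilates that polynomial. For $0\le t\le t_0$, we obtain

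$$\mathbb E\sin^{2N}\Big(\frac{t\varepsilon}{2N}\Big)=4^{-N}\sum_{|j|\le N}(-1)^j\binom{2N}{N+j}L\Big(\frac{\mathrm ijt}N\Big)\le C\delta^{\eta/4}.$$

If $|\varepsilon|\ge2\pi N/t_0$, the average of the sine power over $t\in[0,t_0]$ is at least $1/(4\sqrt N)$. Hence

$$\mathbb P(|\varepsilon|\ge2\pi N/t_0)\le C\sqrt N\,\delta^{\eta/4}.$$

Since $N\sim\tau\ell^2$, (H1) bounds the left side below by $\delta^{C'\sqrt\tau+o(1)}$, with $C'$ independent of $\tau$. A small $\tau$ gives a contradiction.

*Step 3: Contradiction under (H2).* Let $\mathcal E$ be the discrete set in (H2). Join a point of $I\setminus\mathcal E$ on the analytic segment to any $z_*\notin\mathcal E$ by a path that avoids $\mathcal E$. Continue $L$ along a finite chain of discs covering the path, and call the final branch $L_*$.

The continuation of $\Phi=LU+AL'$ is bounded by $\delta^{-o(1)}$ on these discs. It satisfies (9) on a diameter of the first. The two-constants theorem, followed by finitely many applications of the three-circles theorem, gives $|L_*U+AL_*'|\le\delta^c$ near $z_*$ for some $c>0$.

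By (6), $U$ converges locally uniformly near $z_*$, away from the isolated zeros of $L_*$. The functions $U$ are entire. The maximum principle, applied to their differences, extends the convergence across those zeros and then across $\mathcal E$. So $U$ tends to an entire function $U_\infty$, and (9) gives

$$L(z)=\exp\Big(-\int_0^zU_\infty/A_\infty\Big),\qquad z\in I.$$

Because $A_\infty>0$ on the real axis, the right side is analytic near zero and continues along the whole real axis.

By the Lévy–Raikov theorem [20, Theorem 7.1.1], a law whose characteristic function is analytic at zero has a transform that converges on a real interval around zero, and each finite endpoint of the maximal interval is a singularity. Therefore all exponential moments of $F$ are finite, contradicting (H2). ∎

### Appendix C | Proof of Theorem 1

*Uniform approximation.* For $\gamma'\in\Gamma$,

$$e^{zY_i/x_i^\top\gamma'}=1+\int_0^B1\{x_i^\top\gamma'<1/t\}\,zY_ie^{tzY_i}\,dt.$$

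The set in the indicator belongs to $\mathcal G$, since $x_{i1}=1$ and $s+1\le2s$. Let $W_n(z)$ be the supremum of $|N_G(z)-\mathbb EN_G(z)|$ over $\gamma'\in\Gamma$ and over groups in $\mathcal G$ and their complements. Symmetrization and (4) give

$$\mathbb EW_n(z)\le Cr_n\int_0^B\Big(\frac1n\sum_i\mathbb E|zY_ie^{tzY_i}|^2\Big)^{1/2}dt. \tag{10}$$

On the imaginary axis, this is at most $C|z|r_n$. If $L$ is entire, it is at most $C_Rr_n$ on $|z|\le R$, and also $\mathbb E\hat S(R)\le C_R$.

*Reduction to a configuration.* Take any $\gamma'\in\Gamma$ with $d=d(\gamma,\gamma')>0$, and let $w$ attain the minimum in (2). Put $v=\gamma-\gamma'$ and $G=\{i:x_i^\top v>0\}\in\mathcal G$. The normalization gives $\sum_ix_i^\top v=0$. By Assumption 1(ii),

$$\frac1n\sum_{i\in G}|x_i^\top v|=\frac1n\sum_{i\notin G}|x_i^\top v|\ge\frac d{2K}.$$

By Cauchy–Schwarz, both $G$ and $G^c$ have at least $n/(4K^2)$ elements.

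Draw $i$ uniformly from $G$ and, independently, $j$ uniformly from $G^c$. Set

$$\rho_1=\frac{x_i^\top\gamma}{x_i^\top\gamma'},\qquad\rho_2=\frac{x_j^\top\gamma}{x_j^\top\gamma'},\qquad V_1=\frac{m_i}{x_i^\top\gamma'}+w_j,\qquad V_2=\frac{m_j}{x_j^\top\gamma'}+w_i.$$

Then $B^{-2}\le\rho_2\le1\le\rho_1\le B^2$ and $\delta\ge d/(2KB)$. For $l=1,2$, we have $\mathbb E(\rho_l-1)^2\le4K^2B^2d^2$. Convexity of $\Psi$ gives $\mathbb E\Psi\{V_l/(2BM)\}\le8K^2$. This is a configuration with $C_1$ depending only on $B,M,K$.

Moreover, with expectations taken at fixed $(\gamma',G)$,

$$(\mathbb EN_G)D_{G^c}-(\mathbb EN_{G^c})D_G=\frac{|G|\,|G^c|}{n^2}\,H.$$

Recall that $\hat S=1$ on the imaginary axis. By (10), simultaneously for all $\gamma'$,

$$\|H\|_0\le CQ_n(\gamma')+O_P(r_n).$$

When $L$ is entire, we also have, for each fixed $R$,

$$\|H\|_R\le C_R\hat S(R)\,Q_n(\gamma')+O_P(r_n).$$

On $\mathcal C_n$, $Q_n\le C_*r_n/\alpha$. Also $Q_n(\hat\gamma)\le Q_n(\gamma)=O_P(r_n)$ by Proposition 1. Since $d\le2KB\delta$, the three parts of Lemma 1 give the three parts of the theorem. ∎

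### Appendix D | Proof of Theorem 2

Write $\sigma_i=x_i^\top\gamma$ and $\sigma_i'=x_i^\top\gamma'$. It suffices to find priors on $m$ that lie in $\mathcal M(M)$ with probability tending to one and make the limiting total variation distance between the two data laws arbitrarily small.

**(a)** Let $\varepsilon_i'$ be independent copies of the errors. Take $m_i=\sigma_i'\varepsilon_i'$ under $\gamma$, and $m_i=\sigma_i\varepsilon_i'$ under $\gamma'$. The two data laws coincide. Choose $M_0$ with $\mathbb E\Psi(B\varepsilon/M_0)<2$ and apply the law of large numbers.

**(b)** *Step 1: A perturbation that cancels a change of scale.* By (3), $L$ is entire of finite order. Let $\pi$ be a mean-like law whose transform vanishes at all zeros $z_j$ of $L$. Hadamard's factorization gives an integer $h$ and a polynomial $P$ such that, counting multiplicities,

$$\frac{L'(z)}{L(z)}=P(z)+\sum_j\frac{(z/z_j)^h}{z-z_j},\qquad\sum_j|z_j|^{-h-1}<\infty.$$

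The terms with $|z_j|>2|z|$ sum to $O(|z|^h)$. There are $O(|z|^{h+1})$ other terms. For each of them, $L_\pi(z_j)=0$ and the maximum principle give

$$\Big|\frac{L_\pi(z)}{z-z_j}\Big|\le\max_{|\zeta-z|\le2}|L_\pi(\zeta)|\le C\exp(C|\operatorname{Re}z|^{a'}).$$

So $L_\pi L'/L$ is entire, and it is bounded by a polynomial in $|z|$ times $\exp(C|\operatorname{Re}z|^{a'})$.

Let $\chi$ be an infinitely differentiable density supported in $[-1,1]$ with finite Fisher information, and put $f=\pi*\chi$. For every $k$, $|L_\chi(z)|\le C_k(1+|z|)^{-k}e^{|\operatorname{Re}z|}$. Hence the entire function $\Theta=-zL_fL'/L$ satisfies

$$|\Theta(z)|\le C(1+|z|)^{-2}\exp(C|\operatorname{Re}z|^{a'}).$$

Fourier inversion gives a real function $\mu$ with $L_\mu=\Theta$ and $\int\mu=0$. Shifting the inversion contour shows that $|\mu(y)|\le C\exp(C|x|^{a'}-xy)$ for every real $x$. Thus $|\mu(y)|\le Ce^{-c|y|^a}$ if $a<\infty$, and $\mu$ is bounded with compact support if $a=\infty$. In either case, there is a mean-like density $\nu$ with $|\mu|\le C\nu$ and $J:=\int(\nu')^2/\nu<\infty$.

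*Step 2: A path with little information.* Fix $\kappa\in(0,1)$. For $\rho$ close to 1,

$$q_\rho=(1-\kappa)\{f+(\rho-1)\mu\}+\kappa\nu$$

is a density bounded by $f+2\nu$. Let $p_\rho$ be the density of $W+\rho\varepsilon$, where $W\sim q_\rho$ is independent of $\varepsilon$.

The ratio $\mu/q_1$ is bounded, $q_1$ has finite Fisher information, and $\mathbb E\varepsilon^2<\infty$. So the joint law of $(\varepsilon,W+\rho\varepsilon)$ is differentiable in quadratic mean at $\rho=1$, with score

$$\{-\varepsilon q_1'(W)+(1-\kappa)\mu(W)\}/q_1(W).$$

Differentiability in quadratic mean passes to any statistic, whose score is the conditional expectation of the full score [21, Lemma 25.34]. The score of $p_\rho$ is therefore $\dot p/p_1$, where

$$\dot p(y)=(1-\kappa)\,\mathbb E\{\mu(y-\varepsilon)-\varepsilon f'(y-\varepsilon)\}-\kappa\,\mathbb E\{\varepsilon\nu'(y-\varepsilon)\}.$$

The first expectation vanishes, because its transform is $L\Theta+zL_fL'=0$. Since $p_1(y)\ge\kappa\,\mathbb E\nu(y-\varepsilon)$, Cauchy–Schwarz gives $\int\dot p^2/p_1\le\kappa J\,\mathbb E\varepsilon^2$. Consequently, as $\rho\to1$,

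$$\int(\sqrt{p_\rho}-\sqrt{p_1})^2\le\{\kappa J\,\mathbb E\varepsilon^2/4+o(1)\}(\rho-1)^2. \tag{11}$$

*Step 3: The priors.* Put $\rho_i=\sigma_i'/\sigma_i$ and $m_i=\sigma_iW_i$. Draw the $W_i$ independently, from $q_1$ under $\gamma$ and from $q_{\rho_i}$ under $\gamma'$. Choose $M_0$, independently of $\kappa$, so that

$$\int\{\Psi(By/M_0)^2-1\}(f+2\nu)(y)\,dy\le1/2.$$

By Chebyshev's inequality, both priors lie in $\mathcal M(M)$ with probability tending to one.

The variable $Y_i/\sigma_i$ has density $p_1$ under $\gamma$ and $p_{\rho_i}$ under $\gamma'$. By hypothesis, $\sum_i(\rho_i-1)^2=O(1)$ and $\max_i|\rho_i-1|\to0$. Summing (11) bounds the limiting total variation distance by $C\sqrt\kappa$. Since $\kappa$ is arbitrary, (b) follows.

**(c)** Let $k=\lceil\log n/\log\log n\rceil$, and let $\xi_i$ be i.i.d. from the $k$-point Gauss–Hermite law. This law is supported in $[-2\sqrt k,2\sqrt k]$ and matches the first $2k-1$ standard normal moments.

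Put $\tau_i^2=|\sigma_i^2-\sigma_i'^2|\,\mathbb E\varepsilon^2$. For each $i$, take $m_i=\tau_i\xi_i$ under the hypothesis with the smaller variance, and $m_i=0$ under the other. For small $c$ we have $\tau_i^2\le M^2/(16k)$. Then $|m_i|\le M/2$, so $m\in\mathcal M(M)$.

Let $h_j$ be the orthonormal Hermite polynomials. Mehler's formula and Cramér's inequality $|h_j(y)|\le1.09\,e^{y^2/4}$ bound the chi-square divergence of the $i$th mixture from the corresponding normal law by

$$\sum_{j\ge2k}(C/k)^j\{\mathbb Eh_j(\xi_i)\}^2\le2e^{2k}\sum_{j\ge2k}(C/k)^j=n^{-2+o(1)}.$$

The sum of the $n$ squared Hellinger distances therefore tends to zero. ∎

### Appendix E | Proof of Proposition 2

The convergence exponent of a sequence $(z_j)$ is $\inf\{t>0:\sum_j|z_j|^{-t}<\infty\}$. By (3), the transform of a mean-like law has order at most $a'$. By Jensen's formula, its zeros have convergence exponent at most $a'$. Thus (Z) holds whenever the *distinct* zeros of an entire $L$ have convergence exponent greater than $a'$.

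Write $b=b(F)$. Young's and Chernoff's inequalities show that $L$ is entire of order $b'=b/(b-1)>a'$.

**(a)** If $b'$ is not an integer, Hadamard's factorization shows that the zeros, counted with multiplicity, have convergence exponent $b'$. If $b'$ is an integer, then $b'\ge3$. The same conclusion then follows from Marcinkiewicz's theorem: an entire function of finite order greater than 2, whose zeros have a smaller convergence exponent, is not a characteristic function [20, Section 7.3]. Removing bounded multiplicities leaves the exponent unchanged.

**(b)** The function $L_{F_0}$ has order at most one, so $g=L/L_{F_0}$ is meromorphic of order $b'$. Every solution of $g=-\kappa/(1-\kappa)$ is a zero of the transform of the mixture.

Suppose (Z) failed for two values of $\kappa$, and let $c_1,c_2$ be the corresponding values of $-\kappa/(1-\kappa)$. The distinct solutions of $g=c_1$, of $g=c_2$, and of $g=\infty$ would all have convergence exponent at most $a'$. Nevanlinna's second main theorem for functions of finite order [22, Chapter 2] states that

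$$T(r,g)\le\bar N(r,c_1)+\bar N(r,c_2)+\bar N(r,\infty)+O(\log r),$$

where $T$ is the Nevanlinna characteristic and $\bar N$ is the integrated counting function of distinct solutions. It would follow that $g$ has order at most $a'<b'$, a contradiction. ∎
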